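\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Test}{\mathcal{D}}
\newcommand{\Cont}{\mathrm{C}(\Rd)}
\newcommand{\Lone}{\mathrm{L}_1(\Rd)}
\newcommand{\Ltwo}{\mathrm{L}_2(\Rd)}
\newcommand{\Hp}{\mathrm{H}_{\vP}(\Rd)}
\newcommand{\NativeG}{\mathcal{N}_G(\Rd)}
\newcommand{\NativePhi}{\mathcal{N}_{\Phi}(\Rd)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

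\title{Reproducing Kernels of Generalized Sobolev Spaces\\
via One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of Ye's theorem that a
continuous, integrable Green function $G$ of $L=\vP^{\ast T}\vP$ is
positive definite and generates the reproducing kernel of the generalized
Sobolev space defined by $\vP$. We integrate by parts once against the
convolution of $G$ with a test function. The integrability of $G$ then
shows that the space is complete, and the continuity of $G$ gives the
reproducing property. The proof uses no Fourier transform, no Bochner-type
criterion, no characterization of native spaces and no embedding theorem.
It also dispenses with three hypotheses of the original statement. As an
application, the same argument covers the Gaussian kernel, which requires
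infinitely many operators.
\end{abstract}

\section{Introduction}

Kernel methods for scattered data come with error bounds and optimality
properties, provided that the sampled function lies in the
reproducing-kernel Hilbert space of the kernel (see the books
\cite{BerThAg04,Wen05}). One therefore wants to describe this space in
terms of derivatives. Since many kernels are Green functions, this leads to
the question: \emph{Why is a Green function the reproducing kernel for the
energy of its differential operator?}

All functions below are real-valued, apart from Fourier transforms. We
write $(f,g):=\int_{\Rd}fg\ud\vx$, and $\norm{f}_p$ is the norm of
$\mathrm{L}_p(\Rd)$. A vector $\vP=(P_1,\ldots,P_n)^T$ of differential
operators with real constant coefficients determines
\[
\Hp:=\{f\in\Ltwo: P_1f,\ldots,P_nf\in\Ltwo\},\qquad
(f,g)_{\vP}:=\sum_{j=1}^n(P_jf,P_jg),
\]
and the operator $L:=\vP^{\ast T}\vP=\sum_{j=1}^nP_j^{\ast}P_j$. Let
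$G\in\Cont\cap\Lone$ satisfy $LG=\delta_0$. The main theorem of Ye
\cite[Theorem~4.2]{Ye11} states that $G$ is positive definite and that its
reproducing-kernel Hilbert space $\NativeG$ equals $\Hp$, with the same
inner product. It makes the further assumptions that
\begin{equation}\label{e:extra}
G\text{ is even},\qquad \hat l\text{ has no zeros in }\Rd,\qquad
1/\hat l\in\Lone,
\end{equation}
where $\hat l=\sum_j\abs{\hat p_j}^2$ is the symbol of $L$ and $\hat p_j$
is that of $P_j$.

The proof in \cite{Ye11} computes the distributional Fourier transform of
$G$, applies a Bochner-type criterion \cite[Theorem~6.11]{Wen05}, imports
the Fourier description of $\NativeG$ from \cite[Theorem~10.12]{Wen05}, and
checks two inclusions. Fasshauer and Ye \cite{FasYe11} extend this method
to conditionally positive definite functions. The most direct earlier
argument we know is that of Novak, Ullrich, Wo\'zniakowski and Zhang
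\cite[Section~2]{NUWZ18} for the classical Sobolev spaces, a case they
credit to Hegland and Marti \cite{HegMar86}. It identifies the space with a
weighted $\mathrm{L}_2$-space by Plancherel's theorem and reads off the
kernel from the inversion formula. It adapts to $\Hp$, where it uses the
conditions on $\hat l$. For bounded domains, Fasshauer and Ye
\cite{FasYe13} work without the Fourier transform, but they assume that the
Green kernel lies in a Sobolev space of order $m>d/2$ and rely on Sobolev
embedding. A recent operator-theoretic account of Green functions as
kernels is given by Unser \cite{Uns26}.

Here we work with the equation $LG=\delta_0$ itself. Formally, the
reproducing property is the integration by parts
$(f,G)_{\vP}=(f,LG)=f(0)$. The difficulty is that neither end of this
formula is known to make sense: $P_jG$ is only a distribution, and $f$ is
only defined almost everywhere. We therefore start from
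\[
(f,G\ast\gamma)_{\vP}=(f,\gamma),\qquad f\in\Hp,\quad
\gamma\in\mathrm{C}_0^{\infty}(\Rd),
\]
which has neither problem. This identity shows that the inner products of
the mollifications of $G$ with one another tend to $G(0)$. So these
mollifications form a Cauchy sequence in $\Hp$, and this one fact gives
both $G\in\Hp$ and the continuity of every $f\in\Hp$.

The simplification lies in what the proof needs. Its tools are Fubini's
theorem, the Cauchy--Schwarz inequality, the completeness of $\Ltwo$ and
mollification. The Fourier route needs such tools as well, in order to
establish the inversion and Plancherel theorems (see
\cite[Chapter~I]{SteWei71}), and we bypass those two theorems altogether.
The symbol $\hat l$ never enters, and none of the conditions
\eqref{e:extra} is assumed.

The individual devices are classical. The identity above is the relation by
which Schwartz \cite{Sch64} defines the kernel of a Hilbert space of
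distributions. In approximation theory it is usually deduced from the
reproducing property \cite[Proposition~10.28]{Wen05}, whereas we argue in
the opposite direction. Meinguet \cite{Mei79} used convolution with a
fundamental solution to find the kernels of Beppo Levi spaces. Smoothing
the source of a Green function is standard in elliptic theory
\cite{GruWid82}, and mollifiers are used in \cite{BCC17} to prove the
conditional positive definiteness of a Green function. Testing the Cauchy
property through inner products is Lo\`eve's criterion \cite{Loe78}. Our
contribution is to show that these devices alone prove the whole of Ye's
theorem.

The proof is that of Theorem~\ref{t:main}. It depends only on the standard
facts recalled in Sections~\ref{s:rkhs}, \ref{s:operators}
and~\ref{s:convolutions}.

\section{Background}\label{s:background}

Suppose that $f$ is known at distinct sites
$X=\{\vx_1,\ldots,\vx_N\}\subset\Rd$. Its kernel interpolant is the
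function
\[
s_{f,X}=\sum_{j=1}^Nc_j\Phi(\cdot-\vx_j)
\]
that agrees with $f$ on $X$. If $\Phi$ is positive definite, there is
exactly one such function. If moreover $f$ lies in the reproducing-kernel
Hilbert space of $\Phi$, then $f-s_{f,X}$ is orthogonal to each
$\Phi(\cdot-\vx_j)$, so $s_{f,X}$ is the interpolant of least norm.
Identifying the inner product exactly, and not just up to equivalence of
norms, thus tells us which energy the method minimizes.

\section{Positive Definite Functions and Reproducing-Kernel Hilbert Spaces}
\label{s:rkhs}

We follow the terminology of \cite{Wen05}, and we write
$\tau_{\vy}f:=f(\cdot-\vy)$.

\subsection{Positive Definite Functions}

\begin{definition}
We call $\Phi\in\Cont$ \emph{positive definite} if it is even and
\[
\sum_{j,k=1}^Nc_jc_k\Phi(\vx_j-\vx_k)>0
\]
whenever $\vx_1,\ldots,\vx_N\in\Rd$ are distinct and
$c_1,\ldots,c_N\in\RR$ are not all zero.
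\end{definition}

\subsection{Reproducing-Kernel Hilbert Spaces}

\begin{definition}
A Hilbert space $\mathrm{H}$ of functions on $\Rd$ has the
\emph{reproducing kernel} $\Phi(\vx-\vy)$ if
\begin{equation}\label{e:rk}
\tau_{\vy}\Phi\in\mathrm{H}\quad\text{and}\quad
f(\vy)=(f,\tau_{\vy}\Phi)_{\mathrm{H}}
\qquad\text{for all }f\in\mathrm{H},\ \vy\in\Rd.
\end{equation}
We then write $\mathrm{H}=\NativePhi$.
\end{definition}

The following classical fact shows that $\NativePhi$ does not depend on
how it is constructed. In particular, our $\NativeG$ is the space so
denoted in \cite{Ye11}.

\begin{theorem}[\cite{Aro50}]\label{t:unique}
The function $\Phi$ determines $\mathrm{H}$ and its inner product.
\end{theorem}

\begin{proof}
Let $V$ be the span of the translates of $\Phi$. By \eqref{e:rk}, the inner
product on $V$ is determined by $\Phi$, only $0$ is orthogonal to $V$, and
norm convergence implies pointwise convergence. Hence $\mathrm{H}$ consists
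of the pointwise limits of Cauchy sequences in $V$, and its inner products
are the limits of those in $V$.
\end{proof}

\section{Connecting Green Functions to Reproducing Kernels by Convolution}

\subsection{Differential Operators and Adjoint Operators}\label{s:operators}

Let $\Test:=\mathrm{C}_0^{\infty}(\Rd)$, which is dense in $\Ltwo$. A
\emph{differential operator} and its \emph{adjoint} are finite sums
\[
P=\sum_{\alpha}c_{\alpha}D^{\alpha},\qquad
P^{\ast}=\sum_{\alpha}(-1)^{\abs{\alpha}}c_{\alpha}D^{\alpha},
\qquad c_{\alpha}\in\RR.
\]
They commute with translations. For a locally integrable $f$, the
distribution $Pf$ is the functional $\gamma\mapsto(f,P^{\ast}\gamma)$. Thus
$Pf\in\Ltwo$ means that some function in $\Ltwo$, again called $Pf$,
satisfies
\begin{equation}\label{e:weak}
(Pf,\gamma)=(f,P^{\ast}\gamma),\qquad\gamma\in\Test.
\end{equation}
The test functions in \cite{Ye11} are Schwartz functions. For $f\in\Ltwo$
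this gives the same notion, because $\Test$ is dense in the Schwartz space.

\subsection{Convolutions}\label{s:convolutions}

For a locally integrable $f$ and $\gamma\in\Test$, put
$(f\ast\gamma)(\vx):=\int_{\Rd}f(\vz)\gamma(\vx-\vz)\ud\vz$. Fix even
functions $\rho_k\in\Test$ with $\rho_k\ge0$, $\int\rho_k=1$ and support in
$\{\abs{\vx}\le1/k\}$. We use three textbook facts (see, e.g.,
\cite[Chapter~2]{AdaFou03}).

\begin{itemize}
\item[(C1)] The function $f\ast\gamma$ is smooth, and
$P(f\ast\gamma)=f\ast P\gamma$.

\item[(C2)] If $G\in\Lone$ and $h\in\Ltwo$, then by Fubini's theorem and
the Cauchy--Schwarz inequality
\[
\norm{G\ast\gamma}_2\le\norm{G}_1\norm{\gamma}_2,\qquad
(h,G\ast\gamma)=\int_{\Rd}G(\vz)\,(h,\tau_{\vz}\gamma)\ud\vz.
\]

\item[(C3)] We have $f\ast\rho_k\to f$ in $\Ltwo$ if $f\in\Ltwo$, and
pointwise if $f$ is continuous.
\end{itemize}

\subsection{Green Functions and Generalized Sobolev Spaces}

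\begin{definition}
A locally integrable $G$ is a \emph{Green function} of the differential
operator $L$ if $LG=\delta_0$, that is, if $(G,L^{\ast}\gamma)=\gamma(0)$
for all $\gamma\in\Test$.
\end{definition}

Applied to the test function $\gamma(\vx-\cdot)$, this equation reads
\begin{equation}\label{e:green}
G\ast L\gamma=\gamma,\qquad\gamma\in\Test.
\end{equation}

\begin{definition}\label{d:Hp}
Let $\vP$ be a vector of differential operators $P_j$. The
\emph{generalized Sobolev space} $\Hp$ consists of all $f\in\Ltwo$ such
that every $P_jf$ lies in $\Ltwo$ and
$\norm{f}_{\vP}^2:=\sum_j\norm{P_jf}_2^2$ is finite. It carries the
semi-inner product $(f,g)_{\vP}:=\sum_j(P_jf,P_jg)$.
\end{definition}

Translations map $\Hp$ to itself and preserve $\norm{\cdot}_{\vP}$. We can
now prove \cite[Theorem~4.2]{Ye11} without the conditions \eqref{e:extra}.

\begin{theorem}\label{t:main}
Let $\vP=(P_1,\ldots,P_n)^T$, and let $G\in\Cont\cap\Lone$ be a Green
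function of $L=\vP^{\ast T}\vP$. Then $G$ is positive definite. Every
element of $\Hp$ has a continuous representative, and with these
representatives
\[
\NativeG=\Hp,\qquad (f,g)_{\NativeG}=(f,g)_{\vP}.
\]
\end{theorem}

\begin{proof}
Let $f\in\Hp$ and $\gamma\in\Test$. By (C1) and (C2) we have
$G\ast\gamma\in\Hp$, and \eqref{e:weak} gives
\begin{equation}\label{e:parts}
\begin{aligned}
\big(P_jf,P_j(G\ast\gamma)\big)
&=\int_{\Rd}G(\vz)\,(P_jf,\tau_{\vz}P_j\gamma)\ud\vz\\
&=\int_{\Rd}G(\vz)\,(f,\tau_{\vz}P_j^{\ast}P_j\gamma)\ud\vz
=(f,G\ast P_j^{\ast}P_j\gamma).
\end{aligned}
\end{equation}
Summing over $j$ and using \eqref{e:green}, we obtain
\begin{equation}\label{e:key}
(f,G\ast\gamma)_{\vP}=(f,\gamma).
\end{equation}

\emph{Step 1: completeness.} Taking $f=G\ast\gamma$ in \eqref{e:key} gives
$\norm{G\ast\gamma}_{\vP}^2=(G\ast\gamma,\gamma)
\le\norm{G}_1\norm{\gamma}_2^2$. For general $f$, \eqref{e:key} then yields
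$\abs{(f,\gamma)}\le\norm{G}_1^{1/2}\norm{f}_{\vP}\norm{\gamma}_2$. Since
$\Test$ is dense in $\Ltwo$,
\begin{equation}\label{e:L2}
\norm{f}_2\le\norm{G}_1^{1/2}\norm{f}_{\vP}.
\end{equation}
So $\norm{\cdot}_{\vP}$ is a norm. If $(f_k)$ is Cauchy in this norm, then
$f_k$ and $P_jf_k$ have limits $f$ and $g_j$ in $\Ltwo$, and passing to the
limit in \eqref{e:weak} shows that $g_j=P_jf$. Hence $\Hp$ is a Hilbert
space.

\emph{Step 2: the reproducing property.} Put $G_k:=G\ast\rho_k$. By
\eqref{e:key}, the number $(G_k,G_m)_{\vP}=(G\ast\rho_k,\rho_m)$ is a
weighted average of $G$ over the ball $\{\abs{\vx}\le1/k+1/m\}$. It
therefore tends to $G(0)$ as $k,m\to\infty$, and so
\[
\norm{G_k-G_m}_{\vP}^2\longrightarrow G(0)-2G(0)+G(0)=0.
\]
Thus $(G_k)$ converges in $\Hp$, and by \eqref{e:L2} also in $\Ltwo$. The
limit is $G$, since $G_k\to G$ pointwise. In particular $G$ and its
translates belong to $\Hp$. For $f\in\Hp$, \eqref{e:key} now gives
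\[
(f\ast\rho_k)(\vy)=(f,\tau_{\vy}\rho_k)=(f,\tau_{\vy}G_k)_{\vP}
\longrightarrow(f,\tau_{\vy}G)_{\vP}.
\]
The error is at most $\norm{f}_{\vP}\norm{G_k-G}_{\vP}$, so the convergence
is uniform in $\vy$. The functions on the left are continuous and tend to
$f$ in $\Ltwo$. Hence $f$ has a continuous representative, and it satisfies
\begin{equation}\label{e:reproduce}
f(\vy)=(f,\tau_{\vy}G)_{\vP},\qquad\vy\in\Rd.
\end{equation}
This verifies \eqref{e:rk}, so $\Hp=\NativeG$ as Hilbert spaces.

\emph{Step 3: positive definiteness.} By \eqref{e:reproduce} we have
$G(\vy-\vx)=(\tau_{\vx}G,\tau_{\vy}G)_{\vP}$. Consequently $G$ is even, and
\[
\sum_{j,k=1}^Nc_jc_kG(\vx_j-\vx_k)=\norm{s}_{\vP}^2,
\qquad\text{where }s:=\sum_{j=1}^Nc_j\tau_{\vx_j}G.
\]
If the $\vx_j$ are distinct and the $c_j$ are not all zero, then
$Ls=\sum_jc_j\delta_{\vx_j}\ne0$. Hence $s\ne0$ and $\norm{s}_{\vP}>0$.
\end{proof}

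\begin{remark}
The conditions \eqref{e:extra} are in fact automatic, so
Theorem~\ref{t:main} applies to the same pairs $(\vP,G)$ as Ye's theorem,
with less to check. Evenness was shown in Step~3. The unitary Fourier
transform $\hat G$ is continuous and satisfies
$\hat l\hat G=(2\pi)^{-d/2}$, so $\hat l$ has no zeros. Finally,
Plancherel's theorem and \eqref{e:reproduce} give
\[
(2\pi)^{-d}\int_{\Rd}\frac{\ud\vx}{\hat l(\vx)}
=\int_{\Rd}\hat l(\vx)\,|\hat G(\vx)|^2\ud\vx
=\norm{G}_{\vP}^2=G(0)<\infty.
\]
\end{remark}

\section{Examples of Reproducing Kernels Generated by Green Functions}

We revisit the Sobolev splines of \cite[Section~5]{Ye11}. For them, even
the hypotheses of Theorem~\ref{t:main} can be checked without the Fourier
transform. Throughout, $\sigma>0$.

\subsection{One-Dimensional Cases}

\begin{example}[Univariate Sobolev Splines]
Take $\vP=(d/dx,\sigma I)^T$ and $G(x)=e^{-\sigma\abs{x}}/(2\sigma)$. This
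function is continuous and integrable. It solves $G''=\sigma^2G$ away from
the origin, and $G'$ jumps by $-1$ at the origin. So
$\sigma^2G-G''=\delta_0$, and Theorem~\ref{t:main} applies. By
Section~\ref{s:background}, interpolation with $G$ minimizes
$\int_{\RR}\big((f')^2+\sigma^2f^2\big)\ud x$.
\end{example}

\subsection{$d$-Dimensional Cases}

Put $\vR_{2k}:=\Delta^k$ and $\vR_{2k+1}:=\nabla\Delta^k$, so that
$\vR_j^{\ast T}\vR_j=(-\Delta)^j$.

\begin{example}[Sobolev Splines]
Let $m>d/2$ be an integer, and let $\vP$ list the components of
$\binom{m}{j}^{1/2}\sigma^{m-j}\vR_j$ for $j=0,\ldots,m$. Then
$L=(\sigma^2I-\Delta)^m$. We write the Mat\'ern function in its classical
form as a mixture of heat kernels (cf.\ \cite[Chapter~V]{Ste70}),
\[
G(\vx)=\frac{1}{(m-1)!}\int_0^{\infty}t^{m-1}e^{-\sigma^2t}h_t(\vx)\ud t,
\qquad h_t(\vx):=(4\pi t)^{-d/2}e^{-\abs{\vx}^2/(4t)}.
\]
Then $\norm{G}_1=\sigma^{-2m}$, and $G$ is continuous by dominated
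convergence because $m>d/2$. Given $\gamma\in\Test$, let
$u(t):=e^{-\sigma^2t}(h_t,\gamma)$. The heat equation gives
$u^{(k)}(t)=(-1)^ke^{-\sigma^2t}(h_t,(\sigma^2I-\Delta)^k\gamma)$, which is
bounded by a multiple of $e^{-\sigma^2t}$. Integrating by parts $m-1$ times
in $t$, we find
\[
(G,L^{\ast}\gamma)
=\frac{(-1)^m}{(m-1)!}\int_0^{\infty}t^{m-1}u^{(m)}(t)\ud t
=-\int_0^{\infty}u'(t)\ud t=\gamma(0).
\]
By Theorem~\ref{t:main}, $G$ is positive definite and $\NativeG=\Hp$.
\end{example}

\section{Extensions and Future Works}

The Gaussian kernel corresponds to infinitely many operators. It lies
outside the main theorem of \cite{Ye11}, and is treated in
\cite[Example~5.3]{Ye11} through a sequence of auxiliary Green functions
and their spaces. Our proof handles it directly.

\begin{theorem}\label{t:countable}
Let $\vP=(P_1,P_2,\ldots)^T$ and $L_n:=\sum_{j=1}^nP_j^{\ast}P_j$. Suppose
that $G\in\Cont\cap\Lone$ and that $G\ast L_n\gamma\to\gamma$ in $\Ltwo$
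for every $\gamma\in\Test$. Then the conclusions of Theorem~\ref{t:main}
hold.
\end{theorem}

\begin{proof}
Whenever $f$ and all $P_jf$ lie in $\Ltwo$, the computation
\eqref{e:parts} gives
\[
\sum_{j=1}^n\big(P_jf,P_j(G\ast\gamma)\big)=(f,G\ast L_n\gamma)
\longrightarrow(f,\gamma).
\]
The choice $f=G\ast\gamma$ shows that $G\ast\gamma\in\Hp$, and then
\eqref{e:key} follows for all $f\in\Hp$. Steps~1 and~2 apply as before,
with the limit of $(P_jf_k)_j$ taken in the Hilbert space $\ell_2(\Ltwo)$.
In Step~3 only the reason for $s\ne0$ changes. If $s=0$, then
$\sum_jc_j\tau_{\vx_j}\rho_k=\lim_ns\ast L_n\rho_k=0$. For large $k$ the
functions $\tau_{\vx_j}\rho_k$ have disjoint supports, so all $c_j$ vanish.
\end{proof}

\begin{example}[Gaussians]
Let $G(\vx)=\sigma^d\pi^{-d/2}e^{-\sigma^2\abs{\vx}^2}$, and let $\vP$ list
the components of $(j!)^{-1/2}(2\sigma)^{-j}\vR_j$ for $j=0,1,2,\ldots$.
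Here it is convenient to check the hypothesis with the Fourier transform.
The symbols $\hat l_n(\vx)\ge0$ of $L_n$ increase to
$e^{\abs{\vx}^2/(4\sigma^2)}$, so by dominated convergence
\[
\norm{G\ast L_n\gamma-\gamma}_2^2
=\int_{\Rd}\Big(1-\hat l_n(\vx)e^{-\abs{\vx}^2/(4\sigma^2)}\Big)^2
\abs{\hat\gamma(\vx)}^2\ud\vx\longrightarrow0.
\]
Theorem~\ref{t:countable} gives $\NativeG=\Hp$, with equal inner products.
\end{example}

We used the integrability of $G$ to justify \eqref{e:parts} and to prove
\eqref{e:L2}. The argument therefore does not cover the growing Green
functions of \cite{FasYe11}, such as the thin-plate splines. It would be
interesting to see how much of that theory follows in the same way from
test functions with vanishing moments.

\end{document}
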